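\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Characterization of Hawkes processes by second order statistics\\
beyond the Hawkes class and from a bounded range of lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bacry and Muzy proved that two stable multivariate Hawkes processes with the same mean and the same covariance at all lags have the same law. We remove the assumption that the second process is a Hawkes process, and we use only a range of lags that covers the memory of the first. Among all stationary point processes with these statistics, the Hawkes process is the only one that maximizes the mean conditional variance of short counts. This yields a dichotomy in the class of conditionally overdispersed processes, which contains Cox processes, Hawkes networks with hidden nodes, marks or random baselines, and many nonlinear models. For bounded kernels and positive baselines, two moments determine the law within this class if the diagonal kernels vanish at lag zero, and no finite number of moments does if one of them has a positive limit there. In the first case the intensity is recovered stably, with a constant that depends neither on the dimension nor on the spectral radius. We also extend the identification of the kernel to critical processes. Finally, we show that the range of lags needed to single out a stable one-dimensional kernel among all others is exactly its memory, and that this fails in every higher dimension.
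\end{abstract}

\section{Introduction}
In a Hawkes process \cite{H1,H2}, each event raises the rate of later events by an amount prescribed by a kernel matrix $\Phi(t)=\{\phi^{ij}(t)\}_{1\le i,j\le D}$. Many methods estimate $\Phi$ from the mean and the covariance of the events. They are justified by the theorem of Bacry and Muzy \cite{BM}: for a stable process, $\Phi$ is the only causal integrable solution of a Wiener-Hopf system built on the covariance. Two stable Hawkes processes that agree up to second order therefore have the same law.

This theorem assumes that the data come from a Hawkes process, and it needs the covariance at every lag. Later work has developed inference inside the Hawkes class \cite{Achab,Tang}. Outside that class, the Wiener-Hopf solution is known to give the best linear predictor \cite{Jaisson,ACD}, but the results on identification that we know of are negative. Hawkes already noticed that a Cox process can have the spectrum of a self-exciting one \cite{H1}. Recently, Jung and Lee \cite{JL} built multivariate examples with a latent common signal, and Kresin \emph{et al.} \cite{Kresin} built reversible cluster processes with a Hawkes spectrum. Both papers turn to third order statistics to separate the models.

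Our purpose is to determine when second order statistics are nevertheless enough. We introduce an index $\kappa^i$ that compares the conditional variance of a short count of the $i$th component with its Poisson value. For a regular Hawkes process, $\kappa^i=\phi^{ii}(0+)$. We prove the following results.
\begin{itemize}
\item Take any stationary point process whose mean and covariance agree with those of a Hawkes process on a range of lags covering its memory. Its index is at most the Hawkes index, and the deficit bounds the distance between the two processes (Theorem \ref{th:main}). This contains the characterization of \cite{BM} and identifies the kernel of critical processes as well (Corollary \ref{cor:crit}).
\item A stable Hawkes process with index zero is determined by two moments among all processes with nonnegative index. With a positive index and positive baselines, no finite number of moments suffices (Theorem \ref{th:dich}).
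\item In dimension one, whatever the index, the lags in $(0,A)$ single out a kernel among all stable kernels if $A$ exceeds its memory, and do not if $A$ is smaller (Theorem \ref{th:window}).
\end{itemize}

Section \ref{sec:frame} sets the notation and introduces the index. Section \ref{sec:char} states the characterization, and Section \ref{sec:window} deals with the truncated Wiener-Hopf equation. Related work is discussed in Section \ref{sec:link}, examples in Section \ref{sec:ex}, and open questions in Section \ref{sec:concl}. The longer proofs are in the appendices.

\section{Multivariate Hawkes processes and their conditional dispersion}
\label{sec:frame}

\subsection{The framework}
Throughout, a \emph{point process} $N=\{N^i\}_{1\le i\le D}$ is stationary on $\R$, has no simultaneous events, has rates $\Lambda^i>0$, and satisfies $E(N^i(0,1]^2)<\infty$. Its history up to time $t$ is $\F_t$. We write $\Sigma=\mathrm{diag}(\Lambda)$, $\tilde f(t)=f(-t)$ and $\|f\|=\int f$ (entrywise for matrices). Convolution is denoted by $\star$ and the Fourier transform by $\hat f$.

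We call $N$ a \emph{Hawkes process} if its intensity is
\begin{equation}\label{eq:lambda}
\lambda_t=\mu+\int_{(-\infty,t)}\Phi(t-s)\,dN_s ,
\end{equation}
where $\mu^i\ge0$ and the $\phi^{ij}$ are nonnegative, causal and integrable. Then $\Lambda=\mu+\|\Phi\|\Lambda$. The resolvent $\Psi=\sum_{k\ge1}\Phi^{(\star k)}$ is locally integrable, because $\int e^{-pt}\Phi(t)dt$ is small for large $p$. The stability hypothesis
\begin{itemize}
\item[(H)] the spectral radius $\rho$ of $\|\Phi\|$ is less than $1$
\end{itemize}
is assumed only where stated. The critical processes of \cite{BrM01} are thus allowed.

As in \cite{BM}, the matrix $g$ is defined by
\[
E(dN^i_t\,dN^j_s)=\Lambda^j\big(\epsilon_{ij}\delta(t-s)+\Lambda^i+g^{ij}(t-s)\big)\,dt\,ds ,
\]
where $\epsilon_{ij}$ is the Kronecker symbol. Under (H) we use the following standard facts. There is exactly one stationary law with finite rates satisfying \eqref{eq:lambda} \cite{BrM96}. It is obtained by attaching independent Poisson branching clusters to Poisson immigrants of rates $\mu^i$ \cite{HO}, and the cluster sizes have moments of all orders. The Fourier transform of its covariance measure is \cite{H1,H2}
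\begin{equation}\label{eq:bartlett}
(\Id-\hat\Phi)^{-1}\,\Sigma\,(\Id-\hat\Phi^*)^{-1},
\end{equation}
and $g=\Phi+\Phi\star g$ on $(0,\infty)$.

The \emph{memory} of a Hawkes process is $a=\inf\{t\ge0:\Phi=0\text{ a.e. on }(t,\infty)\}\in[0,\infty]$. A window $A$ \emph{covers the memory} if $A>a$ or $A=\infty$.

A point process $N'$ is \emph{$\eta$-close to $N$ on the window $A$} if it has the same rates and, for all $i,j$,
\begin{equation}\label{eq:close}
\big|E(dN'^i_t\,dN'^j_s)-E(dN^i_t\,dN^j_s)\big|\le\eta\,\Lambda^i\Lambda^j\,dt\,ds
\qquad\text{on }\{|t-s|<A\}.
\end{equation}
This says that the pair correlation functions differ by at most $\eta$ at those lags. When $\eta=0$ we say that $N'$ \emph{matches} $N$ on the window $A$.

\subsection{The dispersion index}
For any point process, set
\[
V^i_N(h)=E\,\mathrm{Var}\big(N^i(0,h]\,\big|\,\F_0\big),\qquad
\kappa^i_N(h)=\frac{V^i_N(h)-\Lambda^ih}{\Lambda^ih^2},\qquad
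\kappa^i_N=\liminf_{h\downarrow0}\kappa^i_N(h).
\]
We denote by $\C$ the class of point processes with $\kappa^i_N\ge0$ for all $i$, and call them \emph{conditionally overdispersed}. The Poisson value $0$ is allowed. The definition does not assume that an intensity exists.

Let us compute the index of a Hawkes process. Put
\[
dM_t=dN_t-\lambda_t\,dt,\qquad U(t)=\Id+\int_0^t\Psi,\qquad
b_t=\mu+\int_{(-\infty,0]}\Phi(t-s)\,dN_s .
\]
The restriction $dN^+$ of $dN$ to $(0,\infty)$ satisfies $(\delta\Id-\Phi)\star dN^+=b_t\,dt+dM_t$ there. Convolving with $\delta\Id+\Psi$ and integrating over $(0,h]$ gives the usual martingale representation (see e.g. \cite{BDHM}):
\begin{equation}\label{eq:forecast}
N(0,h]=P_h+\int_{(0,h]}U(h-s)\,dM_s,\qquad P_h=\int_0^hU(h-t)\,b_t\,dt .
\end{equation}
Hence $P_h=E(N(0,h]\,|\,\F_0)$. The isometry for $M$ gives $V_N^i(h)=\sum_j\Lambda^j\int_0^hU^{ij}(s)^2ds$, that is,
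\begin{equation}\label{eq:kappa}
\kappa^i_N(h)=\frac2{h^2}\int_0^h(h-t)\,\psi^{ii}(t)\,dt
+\sum_j\frac{\Lambda^j}{\Lambda^ih^2}\int_0^h\Big(\int_0^s\psi^{ij}\Big)^2ds .
\end{equation}
If $\Phi$ is square integrable near $0$, so is $\Psi=\Phi+\Phi\star\Psi$. By the Cauchy-Schwarz inequality, the last sum in \eqref{eq:kappa} then tends to $0$, and $\Phi\star\Psi(t)\to0$ as $t\downarrow0$. We have proved:

\begin{proposition}\label{prop:kappa}
Every Hawkes process belongs to $\C$. If $\Phi$ is square integrable near $0$ and $\phi^{ii}(0+)$ exists, then $\kappa_N^i=\phi^{ii}(0+)$.
\end{proposition}

The class $\C$ is much larger than the Hawkes class. The following is proved in Appendix \ref{app:class}.

\begin{proposition}\label{prop:class}
A point process $N$ belongs to $\C$ in each of these cases.
\begin{itemize}
\item[(i)] Given some $\sigma$-field containing $\F_0$, each count $N^i(0,h]$ is compound Poisson. This covers Cox processes. It also covers the observed components of a linear Hawkes network with hidden components, i.i.d. marks and exogenous random baselines.
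\item[(ii)] In some filtration containing its history, $N$ has a predictable, square integrable intensity $\lambda$, jointly stationary with $N$, and $\lambda^i_{s+}$ exists and is at least $\lambda^i_s$ at every event $s$ of $N^i$.
\end{itemize}
\end{proposition}

Case (ii) applies, for instance, to nonlinear Hawkes processes with square integrable intensity, continuous nondecreasing links, and signed, compactly supported kernels that are continuous on $[0,\infty)$ with $\phi^{ii}(0)\ge0$. Cross-inhibition and delayed self-inhibition are permitted.

\section{Characterization of a Hawkes process among general point processes}
\label{sec:char}

\subsection{An extremal property}
The next theorem is proved in Appendix \ref{app:main}. It puts no regularity assumption on $\Phi$ and no structural assumption on $N'$.

\begin{theorem}\label{th:main}
Let $N$ be a Hawkes process with parameters $(\mu,\Phi)$. Let $N'$ be any point process that is $\eta$-close to $N$ on a window covering the memory of $N$. Set
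\[
\ell_t=\mu+\int_{(-\infty,t)}\Phi(t-s)\,dN'_s,\qquad
\Err^i=\Lambda^i\liminf_{h\downarrow0}\big(\kappa^i_N(h)-\kappa^i_{N'}(h)\big)+4\eta(\Lambda^i)^2 .
\]
\begin{itemize}
\item[(a)] One has $\Err^i\ge0$. If $\eta=0$, then $V^i_{N'}(h)\le V^i_N(h)$ for all small $h$.
\item[(b)] If $\Err^i<\infty$, then $N'^i$ has an intensity $\lambda'^i$ with respect to the history of $N'$, and
\[
E\big((\lambda'^i_t-\ell^i_t)^2\big)\le\Err^i\qquad\text{for a.e. }t .
\]
\item[(c)] Suppose that (H) holds and that all the $\Err^j$ are finite. Then $N$ and $N'$ can be coupled so that the mean number of events per unit time belonging to only one of $N^i$, $N'^i$ is at most
\[
\sum_j\big[(\Id-\|\Phi\|)^{-1}\big]^{ij}\sqrt{\Err^j}.
\]
\end{itemize}
In particular, under (H) and with $\eta=0$, $N'$ has the law of $N$ if and only if $\Err^i=0$ for all $i$.
\end{theorem}

\begin{cor}\label{cor:crit}
Two Hawkes processes, stable or critical, that match at all lags have the same parameters $(\mu,\Phi)$.
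\end{cor}

To see this, apply (a) in both directions. It gives $\Err^i=0$, so by (b) the process $N'$ is a Hawkes process for both sets of parameters. We can thus write \eqref{eq:forecast} for $N'$ with $U$ and with $U'$. The martingale and the conditional mean are the same in both, so the isometry gives $\sum_j\Lambda^j\int_0^h(U^{ij}-U'^{ij})^2=0$ for all $i$ and $h$. Hence $\Psi=\Psi'$, then $\Phi=\Phi'$, and finally $\mu=\mu'$. Under (H), this is the characterization of \cite{BM}.

\subsection{Two moments or no finite number of moments}
When $N'\in\C$, its index can be dropped from the bound:
\begin{equation}\label{eq:inC}
\Err^i\le\Lambda^i\kappa_N^i+4\eta(\Lambda^i)^2 .
\end{equation}
With Theorem \ref{th:main}, this proves part (a) of the following result. Part (b) is proved in Appendix \ref{app:dich}.

\begin{theorem}\label{th:dich}
Let $N$ be a Hawkes process satisfying (H), with $\mu^i>0$ for all $i$.
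\begin{itemize}
\item[(a)] Suppose that $\kappa^i_N=0$ for all $i$, and let $A$ cover the memory of $N$. Then every $N'\in\C$ that matches $N$ on the window $A$ has the law of $N$. If $N'\in\C$ is only $\eta$-close to $N$ on that window, it has an intensity, and
\begin{equation}\label{eq:stab}
E\big((\lambda'^i_t-\ell^i_t)^2\big)\le4\eta(\Lambda^i)^2\qquad\text{for all $i$ and a.e. }t .
\end{equation}
\item[(b)] Suppose that $\kappa^i_N>0$ for some $i$. Then, for every $n$, some $N'\in\C$ has the same moment measures as $N$ up to order $n$ and a different law.
\end{itemize}
\end{theorem}

For bounded kernels with a limit at $0$, case (a) occurs exactly when $\phi^{ii}(0+)=0$ for all $i$. The values of the off-diagonal kernels play no role.

The bound \eqref{eq:stab} is optimal up to the factor $4$. If $N$ is Poisson and $N'$ is mixed Poisson with equally likely rates $\Lambda(1\pm\sqrt\eta)$, $\eta<1$, its left side equals $\eta\Lambda^2$. The threshold $0$ in the definition of $\C$ is optimal too. For any $\varepsilon>0$, Appendix \ref{app:dich} shows that the conclusion of (b) holds for \emph{every} $N$ as in the theorem once processes with $\kappa^i_{N'}\ge-\varepsilon$ are admitted.

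\section{The Wiener-Hopf equation on a finite window}
\label{sec:window}

\subsection{The one-dimensional case}
By Theorem \ref{th:dich}, a process with finite memory and index zero is determined by a finite window, even against Hawkes processes with infinite memory. We now ask whether the condition on the index is needed when $N'$ is known to be a Hawkes process. In dimension one it is not. The reason is a positivity property of the truncated equation
\begin{equation}\label{eq:trunc}
g(t)=\chi(t)+\int_0^A\chi(s)\,g(t-s)\,ds,\qquad 0<t<A,
\end{equation}
which is established in Appendix \ref{app:window}.

\begin{theorem}\label{th:window}
Let $N$ be a one-dimensional Hawkes process with kernel $\phi$, memory $a$ and $\rho=\|\phi\|<1$. Let $0<A<\infty$.
\begin{itemize}
\item[(a)] Equation \eqref{eq:trunc} has exactly one solution $\phi_A$ in $L^1(0,A)$. It satisfies
\begin{equation}\label{eq:baxter}
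\phi_A\ge\phi\ \text{ on }(0,A),\qquad\int_0^A(\phi_A-\phi)\le\rho\int_A^\infty\phi .
\end{equation}
In particular $\|\phi_A\|\le\rho$. The factor $\rho$ in \eqref{eq:baxter} cannot be reduced.
\item[(b)] The Hawkes process with kernel $\phi_A$ and baseline $\Lambda(1-\|\phi_A\|)$ matches $N$ on the window $A$.
\item[(c)] If $A>a$, then $N$ is the only Hawkes process satisfying (H), of any memory, that matches $N$ on the window $A$. If $A<a$, it is not the only one.
\end{itemize}
\end{theorem}

\subsection{Higher dimensions and hidden inputs}
With a second component, instantaneous self-excitation can be imitated by a delayed input. The construction is in Appendix \ref{app:hidden}.

\begin{proposition}\label{prop:hidden}
Let $N$ be a Hawkes process satisfying (H), with positive baselines. Suppose that some $\phi^{ii}$ is bounded below by a positive constant near $0$. For all small $\beta>0$ and all $L>0$, there is a Hawkes process $(N'^0,\dots,N'^D)$ satisfying (H) such that:
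\begin{itemize}
\item[(i)] $N'^0$ is Poisson with rate $\beta$ and excites $N'^i$;
\item[(ii)] $(N'^1,\dots,N'^D)$ matches $N$ at all lags;
\item[(iii)] the whole process matches $(N^0,N)$ on the window $L$, where $N^0$ is Poisson with rate $\beta$ and independent of $N$.
\end{itemize}
\end{proposition}

By (iii), in every dimension $D\ge2$ some Hawkes process with finite memory is determined by no finite window. Thus Theorem \ref{th:window}(c) is specific to $D=1$, and the condition on the index in Theorem \ref{th:dich}(a) cannot be dropped even within the Hawkes class.

\section{Link with other approaches}
\label{sec:link}
The proof in \cite{BM} factorizes the spectrum \eqref{eq:bartlett}, which involves all lags. We start instead from the reading of the Hawkes intensity as a best linear predictor, due to Jaisson \cite{Jaisson} and extended by Aigner and Chavez-Demoulin \cite{ACD}. That reading leaves open how much a nonlinear predictor can gain. What we add is that the gain is paid for by a loss of conditional dispersion, so that in $\C$ it cannot exceed $\Lambda^i\kappa_N^i$. The coupling in Theorem \ref{th:main}(c) is the Poisson embedding of Br\'emaud and Massouli\'e \cite{BrM96}.

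Theorem \ref{th:dich} locates the known counterexamples. The latent signal models of \cite{H1,JL} belong to $\C$, so they can differ in law from their Hawkes counterpart only if the latter has a positive index. Proposition \ref{prop:hidden} uses the same mechanism as those examples. The reflected cluster processes of \cite{Kresin} exist for every stable scalar kernel. When its index is zero, they must either have the Hawkes law or lie outside $\C$. The immigrants used for Theorem \ref{th:dich}(b) adapt the cell construction of Baddeley and Silverman \cite{BS} to moments of any order.

Theorem \ref{th:window} relies on finite prediction theory. Unique solvability of \eqref{eq:trunc}, and the matching property (b) at the level of covariances, are classical for signed kernels \cite{DG}. The series in Appendix \ref{app:window} is a continuous-time form of the alternating projection expansion of Inoue and Kasahara \cite{IK}, and \eqref{eq:baxter} is a Baxter inequality \cite{Baxter}. For a Hawkes process all terms of the series are nonnegative. This gives the sign, the constant $\rho$ and the uniqueness statement (c).

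\section{Examples of application}
\label{sec:ex}
\noindent{\bf A network without self-loops.}
One of the simulated models in \cite{BM} has three components that excite each other in a cycle through triangular kernels. Its diagonal kernels vanish, so Theorem \ref{th:dich}(a) applies. No other law in $\C$ shares its mean and its covariance on a window slightly longer than the support of the kernels. The same holds for any stable network whose kernels are bounded, have bounded support and include a reaction delay.

\smallskip
\noindent{\bf Power-law kernels.}
Let $\phi(t)=C(1+t/c)^{-p}$ with $\rho<1$. Here $\kappa_N=C$, so no finite number of moments determines the law in $\C$. Still, by \eqref{eq:inC}, any process of $\C$ that matches it at all lags has an intensity within $\sqrt{C\Lambda}$ of $\ell$ in $L^2$. By Theorem \ref{th:window}, solving \eqref{eq:trunc} with the exact $g$ always returns a nonnegative stable kernel. It overestimates $\phi$ on the window and underestimates $\rho$. Moreover, $\|\phi_A\|$ is the smallest branching ratio compatible with the window, since all compatible kernels lead to the same $\phi_A$.

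\section{Conclusion and prospects}
\label{sec:concl}
When the index is zero, second order statistics determine not only the kernel but also, within $\C$, the fact that the process is a Hawkes process. When it is positive, they determine the intensity up to an explicit error.

Several questions remain. We have not treated the limiting window $A=a$, and Theorem \ref{th:window}(c) comes without a stability estimate. For $D\ge2$, we have not classified the kernels of positive index that a finite window determines within the Hawkes class. Finally, our results concern exact moments. Turning \eqref{eq:stab} into a goodness-of-fit test would require confidence bounds for the rates and for $g$.

\appendices

\section{Proof of Proposition \ref{prop:class}}
\label{app:class}
(i) The variance of a compound Poisson variable with integer jumps is at least its mean. Enlarging the conditioning $\sigma$-field can only lower the expected conditional variance. Hence $V^i_N(h)\ge\Lambda^ih$.

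For a Cox process, condition on $\F_0$ and on the directing measure. For a network, condition on the baselines and on all events and marks up to time $0$, hidden or not. The later events then form a Poisson cluster process, whose counts are compound Poisson.

(ii) We omit the superscript $i$. Let $m(u)=E\int_{(0,1]}N(s,s+u]\,dN_s$. By stationarity,
\[
E(N(0,h]^2)=\Lambda h+2\int_0^hm(u)\,du .
\]
The process $t\mapsto N((0,1]\cap[t-u,t))$ is predictable, so $m(u)=E\int_{(0,1]}\int_s^{s+u}\lambda_t\,dt\,dN_s$. By Fatou's lemma,
\[
\liminf_{u\downarrow0}\frac{m(u)}u\ge E\int_{(0,1]}\lambda_{s+}\,dN_s\ge E\int_{(0,1]}\lambda_s\,dN_s=E(\lambda_0^2).
\]
On the other hand, $E(N(0,h]\,|\,\F_0)=E(\int_0^h\lambda_tdt\,|\,\F_0)$ has second moment at most $h^2E(\lambda_0^2)$. Subtracting gives $V_N(h)\ge\Lambda h-o(h^2)$.

\section{Proof of Theorem \ref{th:main}}
\label{app:main}
Fix $i$, and let $\F'_t$ be the history of $N'$. If the window $A$ is finite, take $h<A-a$.

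\smallskip
\noindent{\bf Step 1: comparing the forecast errors.}
By \eqref{eq:forecast},
\[
P^i_h=c_h+\sum_j\int_{(-\infty,0]}k^{ij}_h(-s)\,dN^j_s,\qquad k_h(u)=\int_0^hU(h-t)\Phi(t+u)\,dt .
\]
Here $c_h\ge0$ is a constant, $k_h\ge0$, and $k_h(u)=0$ for $u\ge a$. Thus
\[
N^i(0,h]-P^i_h=\sum_j\int f^j\,dN^j-c_h,\qquad
f^j(s)=\epsilon_{ij}1_{(0,h]}(s)-k_h^{ij}(-s)1_{\{s\le0\}} .
\]
The $f^j$ vanish outside $(-a,h]$. Since $E(P_h^i)=\Lambda^ih$, we have $\sum_j\Lambda^j\int|f^j|\le2\Lambda^ih$.

The variable $\sum_j\int|f^j|\,dN^j$ is at most $N^i(0,h]+P^i_h$, so it is square integrable. Its second moment involves only lags smaller than $A$. By \eqref{eq:close}, the same variable computed on $N'$ is square integrable too.

Let $P'_h$ and $b'_t$ denote $P_h$ and $b_t$ computed on $N'$, with the same $\mu$ and $\Phi$. Expanding the square, and using \eqref{eq:close} and the equality of the rates, we get
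\[
\Big|E\big((N'^i(0,h]-P'^i_h)^2\big)-V_N^i(h)\Big|\le\eta\Big(\sum_j\Lambda^j\int|f^j|\Big)^2\le4\eta(\Lambda^ih)^2 .
\]
Put $\Delta^i_h=E(N'^i(0,h]\,|\,\F'_0)-P'^i_h$. As $P'_h$ is $\F'_0$-measurable, the expectation on the left equals $V^i_{N'}(h)+E((\Delta^i_h)^2)$. Therefore
\begin{equation}\label{eq:gap}
\Big|h^{-2}E\big((\Delta_h^i)^2\big)-\Lambda^i\big(\kappa^i_N(h)-\kappa^i_{N'}(h)\big)\Big|\le4\eta(\Lambda^i)^2 .
\end{equation}
This proves (a). It also shows that $\liminf_{h\downarrow0}h^{-2}E((\Delta^i_h)^2)\le\Err^i$.

\smallskip
\noindent{\bf Step 2: replacing the forecast by $\int\ell$.}
Let $B_h=\int_0^hb'^i_t\,dt$. Both $P'^i_h$ and $\int_0^h\ell^i_t\,dt$ are at least $B_h$, and both have mean $\Lambda^ih$. Moreover,
\[
E(B_h)=\Lambda^ih-\sum_j\Lambda^j\int_0^h\!\int_0^t\phi^{ij}(s)\,ds\,dt=\Lambda^ih-o(h).
\]
Hence $E|P'^i_h-\int_0^h\ell^i_tdt|=o(h)$. With $dZ_t=dN'^i_t-\ell^i_t\,dt$, this gives
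\begin{equation}\label{eq:block}
E(Z(0,h]\,|\,\F'_0)=\Delta^i_h+R_h,\qquad E|R_h|=o(h).
\end{equation}
By stationarity, a decomposition with the same law holds for every interval $(t,t+h]$, given $\F'_t$.

\smallskip
\noindent{\bf Step 3: constructing the intensity.}
Let $s<t$, and let $Y$ be bounded and $\F'_s$-measurable. Cut $(s,t]$ into blocks of length $h$ and a shorter remainder. By \eqref{eq:block},
\[
|E(YZ(s,t])|\le\frac{t-s}h\big(\|Y\|_2\|\Delta^i_h\|_2+\|Y\|_\infty E|R_h|\big)+2\Lambda^ih\|Y\|_\infty .
\]
Taking the lower limit as $h\downarrow0$ gives $|E(YZ(s,t])|\le(t-s)\sqrt{\Err^i}\,\|Y\|_2$.

Now let $I$ be a bounded interval. Let $H$ be a finite sum of such processes $Y1_{(s,t]}$ over disjoint subintervals of $I$. By the Cauchy-Schwarz inequality,
\[
\Big|E\int H\,dZ\Big|\le\sqrt{\Err^i|I|}\,\Big(E\int_IH_t^2\,dt\Big)^{1/2}.
\]
These $H$ are dense among the square integrable predictable processes on $I$. By the Riesz representation theorem, there is a unique such process $X$ with $E\int H\,dZ=E\int H_tX_t\,dt$ for all these $H$, and $E\int_IX_t^2dt\le\Err^i|I|$.

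By uniqueness, the processes obtained on different intervals agree and define $X$ on $\R$. The identity $E\int H\,dN'^i=E\int H_t(\ell^i_t+X_t)\,dt$ extends to all bounded predictable $H$ with bounded support. So $\lambda'^i=\ell^i+X$ is a.e. nonnegative and is an intensity of $N'^i$. Since $I$ is arbitrary, $E(X_t^2)\le\Err^i$ for a.e. $t$. This proves (b).

\smallskip
\noindent{\bf Step 4: the coupling.}
We use the Poisson embedding \cite{BrM96}. On an enlarged space there are independent unit Poisson measures $\Pi^j$ on $\R\times\R^+$, Poisson with respect to a filtration containing $\F'_t$, such that $dN'^j_t=\Pi^j(dt\times[0,\lambda'^j_t])$. Start from $N_{(0)}=0$ and set
\[
\lambda_{(n+1)}=\mu+\Phi\star dN_{(n)},\qquad dN^j_{(n+1),t}=\Pi^j\big(dt\times[0,\lambda^j_{(n+1),t}]\big).
\]
This sequence increases, and its rates are at most $\Lambda$. Its limit is stationary and satisfies \eqref{eq:lambda}. By (H) it is a copy of $N$, which we again denote by $N$.

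The events that belong to only one of $N^j$, $N'^j$ have intensity $|\lambda^j_t-\lambda'^j_t|$. Let $d^j(t)$ be its mean, which is at most $2\Lambda^j$ a.e. Writing $\lambda-\lambda'=(\lambda-\ell)+(\ell-\lambda')$ gives
\[
d^j(t)\le\sum_k\phi^{jk}\star d^k(t)+\sqrt{\Err^j}\qquad\text{for a.e. }t .
\]
The vector $\bar d$ of essential suprema thus satisfies $\bar d\le\|\Phi\|\bar d+\sqrt\Err$. Iterating and using (H) gives $\bar d\le(\Id-\|\Phi\|)^{-1}\sqrt\Err$, which is (c).

If all the $\Err^j$ vanish, the two processes coincide almost surely. Conversely, if $\eta=0$ and the laws are equal, then $\Err^j=0$ by definition.

\section{Proof of Theorem \ref{th:dich}(b)}
\label{app:dich}
Fix an even integer $p>\max(n,2)$ and $\theta\in(0,1/2]$. Let $w=1_{(0,1/2]}-1_{(1/2,1]}$.

\smallskip
\noindent{\bf The immigrants.}
We define a law $Q$ on finite configurations of $(0,1]$ by its density with respect to the Poisson law of rate $\mu^i$. The density is $1+\theta\,w(x_1)\cdots w(x_p)$ on configurations $\{x_1,\dots,x_p\}$ with exactly $p$ points, and $1$ on the others. Since $\int w=0$, $Q$ is a probability. For $k\le p$, its factorial moment density of order $k$ is
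\[
(\mu^i)^k+\frac{c}{(p-k)!}\Big(\int w\Big)^{p-k}\prod_{l=1}^kw(x_l),\qquad c=\theta e^{-\mu^i}(\mu^i)^p .
\]
This is the Poisson value unless $k=p$.

Let $S$ be uniform on $(0,1]$. Place independent samples of $Q$ in the cells $(S+z,S+z+1]$, $z\in\mathbb Z$. The resulting process $\Xi$ is stationary. Given $S$, its factorial moment densities factorize over the cells. They are therefore those of a Poisson process up to order $p-1$. At order $p$, averaging over $S$ gives
\begin{equation}\label{eq:orderp}
(\mu^i)^p+c\int_\R\prod_{l=1}^pw(x_l-u)\,du .
\end{equation}
Let $N'$ be given by the cluster construction of $N$, with $\Xi$ in place of the immigrants of type $i$.

\smallskip
\noindent{\bf The moments.}
Expand the expectation of a product of $k\le p$ counts in bounded sets by grouping the factors that come from the same cluster. The result is a finite sum over partitions of the factors and over the types of the immigrants. Each term integrates a product of cluster moments against a factorial moment density of the immigrants, whose order is the number of blocks. The terms are finite, because these densities are bounded and the cluster sizes have all moments. Hence $N$ and $N'$ have the same moments of order less than $p$.

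At order $p$, only the term with $p$ distinct immigrants of type $i$ changes. Let $q(x)$ be the mean number of events of type $i$ in $(0,1]$ in the cluster of such an immigrant at $x$, itself included. By \eqref{eq:orderp},
\[
E(N'^i(0,1]^p)-E(N^i(0,1]^p)=c\int_\R(q\star\tilde w)(u)^p\,du .
\]
The function $q$ is nonnegative, integrable and nonzero, so $\hat q$ does not vanish near $0$. The zeros of $\hat w$ are isolated. Hence $q\star\tilde w\ne0$, and the integral is positive because $p$ is even. The two laws differ.

\smallskip
\noindent{\bf The index.}
Let $\mathcal G$ be generated by $S$ and by all events up to time $0$ with their genealogy. Consider a cell after time $0$, or the part after $0$ of the cell containing $0$. Given $\mathcal G$, the law of $\Xi$ there has a density between $\frac{1-\theta}{1+\theta}$ and $\frac{1+\theta}{1-\theta}$ with respect to the Poisson law. So the conditional mean measure of $\Xi$ on $(0,\infty)$ has a density $\mu^i+X_t$ with $|X_t|\le4\theta\mu^i$.

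The events after time $0$ form the clusters of later immigrants and of later children of past events. An event of type $k$ at time $t\in(0,h]$ contributes on average $U^{jk}(h-t)$ events of type $j$ to $(0,h]$. In the notation of Appendix \ref{app:main},
\[
E(N'^j(0,h]\,|\,\mathcal G)=P'^j_h+\int_0^hU^{ji}(h-t)X_t\,dt .
\]
Conditioning on $\F'_0\subset\mathcal G$ gives $|\Delta_h^j|\le4\theta\mu^ihU^{ji}(h)$. Since $N'$ matches $N$ at all lags, \eqref{eq:gap} holds with $\eta=0$, and
\[
\kappa^j_{N'}(h)\ge\kappa^j_N(h)-\big(4\theta\mu^iU^{ji}(h)\big)^2/\Lambda^j .
\]
As $U(h)\to\Id$, we get $\kappa^j_{N'}\ge\kappa^j_N\ge0$ for $j\ne i$, and $\kappa^i_{N'}\ge\kappa^i_N-16\theta^2(\mu^i)^2/\Lambda^i$. If $\kappa^i_N>0$, then $N'\in\C$ for small $\theta$. In all cases, $\kappa^i_{N'}\ge-\varepsilon$ for small $\theta$.

\section{Proof of Theorem \ref{th:window}}
\label{app:window}
In dimension one, $g$ is even and integrable, and \eqref{eq:bartlett} reads $\delta+g=(\delta+\psi)\star(\delta+\tilde\psi)$.

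\smallskip
\noindent{\bf A regularity fact.}
For integrable $k$, let $T_k$ be one of the two operators
\[
T_ke(t)=\int_0^Ak(t-s)e(s)\,ds,\qquad T_ke(t)=\int_0^Ak(s)e(|t-s|)\,ds,
\]
acting on functions on $(0,A)$. Its norm on $L^1$ and on $L^\infty$ is at most $2\int|k|$. If $k$ is bounded, it maps $L^1$ to $L^\infty$. It follows that every $e\in L^1$ with $e=T_ke$ is bounded. Indeed, write $k=k_1+k_2$ with $\int|k_1|<1/2$ and $k_2$ bounded. Then $e=\sum_{n\ge0}T_{k_1}^nT_{k_2}e$, and this series converges in $L^\infty$.

\smallskip
\noindent{\bf Proof of (a).}
The difference $e$ of two solutions, extended by $0$, satisfies $e+e\star g=0$ on $(0,A)$. It is therefore bounded. Multiplying by $e$ and applying Parseval's identity gives $\int|\hat e|^2|1-\hat\phi|^{-2}=0$. So $e=0$.

For existence, consider a walk whose step lengths are independent with defective density $\phi$. It is thus killed with probability $1-\rho$ at each step. It starts at $0$ with a step to the right. Afterwards it steps to the right from $(-\infty,0)$, steps to the left from $(A,\infty)$, and stops when it lands in $[0,A]$. The density $m_n$ of the position reached at step $n$ is given by
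\[
m_1=\phi,\qquad m_{n+1}=(m_n1_{(-\infty,0)})\star\phi+(m_n1_{(A,\infty)})\star\tilde\phi ,
\]
and $\|m_n\|\le\rho^n$. Let $u$, $\phi_A$ and $v$ be the restrictions of $\sum_nm_n$ to $(-\infty,0)$, $[0,A]$ and $(A,\infty)$. Thus $\phi_A$ is the density of the stopping position. Summing the recursion gives $u+\phi_A+v=\phi+u\star\phi+v\star\tilde\phi$, that is,
\begin{equation}\label{eq:walk}
\delta-\phi_A=(\delta+u)\star(\delta-\phi)+v\star(\delta-\tilde\phi).
\end{equation}
Convolving with $\delta+g$ yields
\[
(\delta-\phi_A)\star(\delta+g)=(\delta+u)\star(\delta+\tilde\psi)+v\star(\delta+\psi).
\]
The right side vanishes on $(0,A)$, so $\phi_A$ solves \eqref{eq:trunc}. Also $\phi_A\ge m_1=\phi$ on $(0,A)$.

Let $\tau=\int_A^\infty\phi$, so that $\|v\|\ge\tau$. Taking total masses in \eqref{eq:walk} gives $1-\|\phi_A\|\ge(1-\rho)(1+\tau)$. Since $\int_0^A\phi=\rho-\tau$, this is \eqref{eq:baxter}.

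For sharpness, let $\phi$ have mass $\rho-\tau$ in $(A/3,2A/3)$ and mass $\tau$ in $(A,4A/3)$. Then $m_2$ has mass at least $\tau(\rho-\tau)$ in $(0,A)$, and we let $\tau\to0$.

\smallskip
\noindent{\bf Proof of (b).}
The process with kernel $\phi_A$ is stable and has rate $\Lambda$. Its function $g_A$ is even and satisfies $g_A=\phi_A+\phi_A\star g_A$ on $(0,\infty)$. On $(0,A)$, the difference $e=g-g_A$ therefore satisfies $e(t)=\int_0^A\phi_A(s)e(|t-s|)ds$. It is bounded, and $\|e\|_\infty\le\rho\|e\|_\infty$. So $e=0$.

\smallskip
\noindent{\bf Proof of (c).}
If $A<a$, then $\phi_A\ne\phi$. By (b) and Corollary \ref{cor:crit}, there is a matching process with a different law.

Let $A>a$, and let $\phi'$ be the kernel of a matching process that satisfies (H). Both processes lead to the same equation \eqref{eq:trunc}, so $\phi'_A=\phi_A=\phi$.

Suppose that $\phi'$ has positive mass beyond $A$. The measure $\phi'(t)dt$ has no atom. It therefore charges two intervals $[x_1,x_2]$ and $[y_1,y_2]$ with
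\[
A<x_1<x_2<y_1<y_2<x_1+(A-a).
\]
Run the walk of $\phi'$ with the odd step lengths in $[x_1,x_2]$ and the even ones in $[y_1,y_2]$. Its first position is larger than $A$, and its second is negative. Until it stops, any two consecutive steps move it to the left by at least $y_1-x_2>0$ and by less than $A-a$. So the even positions remain negative, and the odd positions decrease until one of them falls in $(a,A]$.

This takes a bounded number of steps, so it has positive probability. Hence $\phi'_A$ has positive mass in $(a,A]$, which contradicts $\phi'_A=\phi$. Thus $\phi'$ vanishes beyond $A$, and \eqref{eq:baxter} gives $\phi'=\phi'_A=\phi$. The baselines agree because the rates do.

\section{Proof of Proposition \ref{prop:hidden}}
\label{app:hidden}
Choose $c,d>0$ with $cd<1$ and $\phi^{ii}\ge c$ on $(0,d)$. Let $T(t)=c(1-|t|/d)_+$. Consider the measurable functions $r$ that vanish outside $[0,d]$ and satisfy $0\le r\le T$. For such $r$ and $t\ge0$, we have $r\star\tilde r(t)\le T(t)\,cd/2$. So the map $r\mapsto(T-r\star\tilde r)1_{[0,d]}$ preserves this set. Its Lipschitz constant in the supremum norm is at most $cd<1$. Its fixed point satisfies $r+\tilde r+r\star\tilde r=T$ a.e., that is,
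\[
|1+\hat r|^2=1+\hat T .
\]

Let $J$ be the $D\times D$ matrix whose only nonzero entry is $J^{ii}=1$. Define the kernels between the components $1,\dots,D$ by
\[
\delta\Id-\Phi'=(\delta\Id+rJ)\star(\delta\Id-\Phi).
\]
Then $\Phi'=\Phi-rJ+r\star J\Phi$, which is nonnegative because $r\le\phi^{ii}$. The only kernel involving component $0$ is
\[
\phi'^{i0}=\gamma\,1_{(L,L+d)},\qquad\gamma^2=\frac{\Lambda^ic}{\beta d},
\]
so that $\beta\,\phi'^{i0}\star\tilde\phi'^{i0}=\Lambda^iT$. Take the baselines $\mu'^0=\beta$, $\mu'^j=\mu^j$ for $j\notin\{0,i\}$, and
\[
\mu'^i=(1+\|r\|)\mu^i-\sqrt{\beta\Lambda^icd}.
\]
They are positive for small $\beta$. The positive vector $(\beta,\Lambda)$ solves the equation for the rates with these baselines. Hence (H) holds, and these are the rates. This gives (i).

By \eqref{eq:bartlett}, the spectrum of the components $1,\dots,D$ is
\[
(\Id-\hat\Phi')^{-1}\big(\Sigma+\Lambda^i\hat TJ\big)(\Id-\hat\Phi'^*)^{-1}.
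\]
The middle factor equals $(\Id+\hat rJ)\Sigma(\Id+\hat rJ)^*$, so this is the spectrum of $N$. This proves (ii).

Finally, the covariance density of $dN'^j_t$ and $dN'^0_s$ is $\beta\,\big((\delta\Id+\Psi')^{ji}\star\phi'^{i0}\big)(t-s)$, where $\Psi'$ is the resolvent of $\Phi'$. It vanishes for $t-s<L$, which proves (iii).

\end{document}
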